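# A CRITICAL DIMENSION FOR THE CONVERGENCE OF THE LINEARIZED BREGMAN ITERATION ON INFINITE LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Osher and Shen proved that the linearized Bregman iteration for $\ell_1$ minimization converges for every surjective matrix $A$ and all data $f$ when $0<\delta<1/\|AA^T\|$. We determine how far this extends to data of finite energy on $\mathbb Z^d$ when $A$ is surjective and banded, as is the case for undecimated framelets with finite filters. Let $0<\delta<2/\|AA^T\|$. For $d\le2$, the iteration converges in norm for every $f\in\ell_2$, even if $Au=f$ has no summable solution. For $d\ge3$, it converges if $f\in\ell_{d/(d-1)}$ or if $f(x)=o(|x|^{1-d})$. Both conditions are sharp. For the undecimated Haar frame in dimension $d\ge3$, any positive threshold and any $0<\delta\le1$, we construct arbitrarily small data $f(x)=O(|x|^{1-d})$ for which the iterates are bounded and the residual tends to zero, but one coefficient oscillates forever.

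## 1. Introduction

Let $f\in\ell_2(\mathbb Z^d)$, and let $A:\ell_2(\mathbb Z^d\times\{1,\dots,q\})\to\ell_2(\mathbb Z^d)$ be bounded and surjective. We write $\|\cdot\|$ for the $\ell_2$-norm, $|x|$ for the maximum norm of a lattice point, and $x_i$ for the lattice point of a coefficient index $i$. We call $A$ *banded* if, for some integer $\rho\ge1$, its entries satisfy $A(x,i)=0$ whenever $|x-x_i|>\rho$. Sparse representations of $f$ are commonly sought through the basis pursuit problem

$$\min_u\{\|u\|_1: Au=f\}.\tag{1.1}$$

The linearized Bregman iteration of [19] starts from $u^0=v^0=0$ and computes

$$v^{k+1}=v^k+A^T(f-Au^k),\qquad u^{k+1}=\delta T_\mu(v^{k+1}).\tag{1.2}$$

Here $\mu,\delta>0$, and $T_\mu$ applies $t_\mu(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-\mu,0\}$ to each entry. For finite matrices and small $\delta$, Cai, Osher and Shen [3] showed that $u^k$ tends to the solution of

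$$\min_u\Big\{\mu\|u\|_1+\frac1{2\delta}\|u\|^2: Au=f\Big\}.\tag{1.3}$$

In imaging, the iteration is used together with framelets [4, 16]. The simplest example is the one-level *undecimated Haar frame*, with $q=2^d$ and

$$(A^Ty)(x,\nu)=2^{-d}\sum_{a\in\{0,1\}^d}(-1)^{\nu\cdot a}\,y(x+a),\qquad \nu\in\{0,1\}^d.\tag{1.4}$$

It is banded and satisfies $AA^T=I$.

The hypotheses of [3] make no reference to the size of $A$. Moreover, (1.2) is defined for every $f\in\ell_2(\mathbb Z^d)$, and each $u^k$ has finite support. It is therefore natural to ask whether the convergence theorem holds for all data of finite energy. Two neighboring methods do converge for all such data: the linear iteration obtained for $\mu=0$, and iterative soft thresholding [6]. The convergence results that we know for (1.2), however, require a summable solution of $Au=f$. For banded $A$, this forces $f\in\ell_1$.

We show that the answer depends on $d$. For banded surjective $A$, the full theorem of [3] holds on $\ell_2(\mathbb Z)$ and $\ell_2(\mathbb Z^2)$, once minimality is understood with respect to summable perturbations. It fails on $\ell_2(\mathbb Z^3)$, already for the Haar frame and for every step size allowed in [3]. More precisely, for $1\le p\le2$, it holds for all $f\in\ell_p(\mathbb Z^d)$ and all such $A$ exactly when $p(d-1)\le d$.

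## 2. Backgrounds and Main Results

We first recall the known results, then say what a solution means for data that are not summable, and then state our theorems.

### 2.1. Convergence in finite dimensions

Our starting point is the following result.

**Proposition 2.1** ([3, Theorem 2.4]). *Let $A$ be a finite surjective matrix and $0<\delta<1/\|AA^T\|$. For every $f$, the iterates (1.2) tend to the minimizer $u_\mu^*$ of (1.3). As $\mu\to\infty$, this minimizer tends to the solution of (1.1) of least $\ell_2$-norm.*

The proof in [3] has three steps: the iterates are bounded, the residual tends to zero, and every cluster point equals $u_\mu^*$. Later work treats (1.2) as gradient descent on the dual of (1.3). This gives convergence for $\delta<2/\|AA^T\|$ and exact solution of (1.1) for large finite $\mu$ [18], complexity bounds [8], and global linear convergence for suitable step sizes [11].

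### 2.2. Infinite dimensions and generalized solutions

In Hilbert and Banach spaces, iterations of this type are known as Landweber iterations with a convex penalty, or as dual gradient methods. Their convergence is studied in [2, 9, 10] under the assumption that the equation has a solution of finite penalty.

If $A$ is banded and $f\notin\ell_1$, the costs in (1.1) and (1.3) are infinite on the whole constraint set. Differences of costs still make sense, as in the definition of ground states in statistical mechanics. For $\tau\ge0$, $u\in\ell_2$ and $w\in\ell_1$, put

$$E_\tau(u,w)=\sum_i\big(|u(i)+w(i)|-|u(i)|\big)+\frac\tau2\big(\|u+w\|^2-\|u\|^2\big).$$

**Definition 2.2.** Let $U_\tau(f)$ be the set of $u\in\ell_2$ such that $Au=f$ and $E_\tau(u,w)\ge0$ for every $w\in\ell_1$ with $Aw=0$. Its elements are called *generalized solutions* of (1.1) if $\tau=0$, and of (1.3) if $\tau=1/(\mu\delta)$.

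For banded surjective $A$ and $f\in\ell_1$, these are the ordinary minimizers; see the comment after Lemma 3.3.

### 2.3. Convergence and divergence on lattices

The relevant condition on the data is

$$\lim_{R\to\infty}\frac1R\sum_{|x|\le R}|f(x)|=0.\tag{2.1}$$

It holds if $f(x)=o(|x|^{1-d})$. It also holds if $f\in\ell_p$ with $1\le p\le2$ and $p(d-1)\le d$. Indeed, after a finitely supported part is removed, the remainder has $\ell_p$-norm at most $\varepsilon$, and by Hölder's inequality it contributes at most $\varepsilon(2R+1)$ to the sum. In particular, (2.1) holds for every $f\in\ell_2$ when $d\le2$.

**Theorem 2.3.** *Let $A$ be banded and surjective, $\mu>0$ and $0<\delta<2/\|AA^T\|$.*

*(a) For every $f\in\ell_2(\mathbb Z^d)$, we have $\|Au^k-f\|\to0$. The sequence $\{u^k\}$ is relatively compact in $\ell_2$, and its cluster points are generalized solutions of (1.3).*

*(b) If $f\in\ell_2$ satisfies (2.1), then (1.3) has exactly one generalized solution $u_\mu^*$, and*

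$$\lim_{k\to\infty}\|u^k-u^*_\mu\|=0,\qquad \lim_{\mu\to\infty}\|u_\mu^*-u_1\|=0,$$

*where $u_1$ is the unique generalized solution of (1.1) of least $\ell_2$-norm.*

*(c) In every dimension, $\{u^k\}$ converges in norm for all $f$ in a dense $G_\delta$ subset of $\ell_2$.*

Our main result shows that (2.1) cannot be dropped, and cannot be replaced by smallness of the upper limit.

**Theorem 2.4 (Main Theorem).** *Let $d\ge3$, let $A$ be the Haar frame (1.4), and let $\mu>0$ and $0<\delta\le1$. For every $\eta>0$, there are a nonnegative $f\in\ell_2(\mathbb Z^d)$ and an index $i_0$ such that*

$$\|f\|\le\eta,\qquad f(x)\le\eta|x|^{1-d}\quad\text{for all large }|x|,$$

*and the iterates (1.2) satisfy*

$$\liminf_{k\to\infty}u^k(i_0)=0<\limsup_{k\to\infty}u^k(i_0).\tag{2.2}$$

*The arithmetic means of $u^k(i_0)$ also satisfy (2.2). Moreover, the data for which $\{u^k\}$ has no weak limit are dense in $\ell_2(\mathbb Z^d)$.*

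The data depend on $\mu$ and $\delta$, and $\mu\delta/\|f\|$ can be arbitrarily large. The counterexample covers all step sizes of Proposition 2.1; we do not treat $1<\delta<2$. Since these data lie in $\ell_p$ for every $p>d/(d-1)$, the two theorems give the exact range of exponents.

**Corollary 2.5.** *Let $d\ge1$ and $1\le p\le2$. The iteration (1.2) converges in norm for every banded surjective $A$, all $\mu>0$ and $0<\delta<1/\|AA^T\|$, and every $f\in\ell_p(\mathbb Z^d)$ if and only if $p(d-1)\le d$.*

The proof of Theorem 2.3 follows the three steps of [3] and uses its observation that the subgradients of the $\ell_1$-norm are bounded. The role of the dimension comes from classical potential theory: a network carries a finite-energy flow to infinity exactly when it is transient [13, 17]. Green's functions were used to study the sensitivity of network optimization problems in [15].

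The oscillation in Theorem 2.4 is modeled on that of bounded solutions of the heat equation whose initial values alternate on distant shells [5]. That argument does not apply directly, because (1.2) starts from zero and $f$ decays. The main task is to make the thresholding itself create different states at infinity.

## 3. Proof of the Convergence

In this section $A$ is banded and surjective, and $0<\delta<2/\|A\|^2$. We first show that the residual vanishes in the limit. We then bound generalized solutions pointwise by the nearby data, which gives compactness. A cutoff argument based on (2.1) identifies the limit.

We have $v^k=A^Ty^k$ and $u^k=\delta T_\mu(A^Ty^k)$, where

$$y^0=0,\qquad y^{k+1}=\Phi(y^k),\qquad \Phi(y)=y+f-\delta AT_\mu(A^Ty).\tag{3.1}$$

The first lemma is of a standard type for averaged maps; compare [1, 14].

**Lemma 3.1.** *Let $y,y'\in\ell_2$, $u=\delta T_\mu(A^Ty)$ and $u'=\delta T_\mu(A^Ty')$. Then*

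$$\|\Phi(y)-\Phi(y')\|^2+\Big(\frac2\delta-\|A\|^2\Big)\|u-u'\|^2\le\|y-y'\|^2.\tag{3.2}$$

*Furthermore, $\|Au^k-f\|$ is nonincreasing and tends to zero.*

*Proof.* Since $t_\mu$ is nondecreasing and 1-Lipschitz, $\langle u-u',A^T(y-y')\rangle\ge\|u-u'\|^2/\delta$. Expanding $\|y-y'-A(u-u')\|^2$ gives (3.2). Hence $r^k=f-Au^k=y^{k+1}-y^k$ has nonincreasing norm, and $\|y^k\|\le k\|f\|$.

Iteration (3.1) is gradient descent with unit step for
$$F(y)=\frac\delta2\|T_\mu(A^Ty)\|^2-\langle f,y\rangle,$$
whose gradient has Lipschitz constant at most $\delta\|A\|^2$. With $c_1=1-\delta\|A\|^2/2>0$, the descent lemma gives
$$F(y^k)\le-c_1\sum_{j<k}\|r^j\|^2\le-c_1k\|r^k\|^2.$$

Given $\varepsilon>0$, choose a finitely supported $w$ with $\|Aw-f\|\le\varepsilon$, and put $H=\mu\|w\|_1+\|w\|^2/(2\delta)$. The scalar inequality $\frac\delta2t_\mu(\xi)^2\ge\xi\zeta-\mu|\zeta|-\zeta^2/(2\delta)$ yields $F(y)\ge-\varepsilon\|y\|-H$. Therefore $c_1\|r^k\|^2\le\varepsilon\|f\|+H/k$, and so $r^k\to0$. ∎

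The operators $A$ and $A^T$ are bounded on $\ell_1$ and $\ell_\infty$. So is $(AA^T)^{-1}$, by a familiar argument for banded matrices (compare [7]). Indeed, $B=I-AA^T/\|AA^T\|$ is symmetric with $\|B\|<1$, and each row of $B^n$ has at most $(4\rho n+1)^d$ nonzero entries. The absolute row sums of $B^n$ are thus at most $(4\rho n+1)^{d/2}\|B\|^n$, so the Neumann series converges on both spaces.

**Lemma 3.2.** *Let $u\in\ell_2$ and $Au=f$. Then $u\in U_\tau(f)$ if and only if there are $z\in\ell_\infty$ and $s$ such that*

$$A^Tz=s+\tau u,\qquad s(i)\in\partial|\cdot|(u(i))\quad\text{for all }i.\tag{3.3}$$

*In that case $\|z\|_\infty\le C(1+\tau\|f\|)$, where $C$ depends only on $A$.*

*Proof.* If (3.3) holds, then $E_\tau(u,w)\ge\langle s+\tau u,w\rangle=\langle z,Aw\rangle$ for all $w\in\ell_1$. Hence $u\in U_\tau(f)$.

Conversely, let $u\in U_\tau(f)$. The function $E_\tau(u,\cdot)$ is convex and continuous on $\ell_1$, and nonnegative on $\ell_1\cap\ker A$. By the Hahn–Banach theorem, some $v\in\ell_\infty$ annihilates this subspace and satisfies $\langle v,w\rangle\le E_\tau(u,w)$ on $\ell_1$. Testing with multiples of unit vectors gives $v(i)-\tau u(i)\in\partial|\cdot|(u(i))$. For every $w\in\ell_1$, the vector $w-A^T(AA^T)^{-1}Aw$ lies in $\ell_1\cap\ker A$. It follows that $v=A^Tz$ with $z=(AA^T)^{-1}Av$.

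Finally, (3.3) implies $z=(AA^T)^{-1}(As+\tau f)$, and $\|s\|_\infty\le1$. ∎

Taking $z=y^k/\mu$, we obtain

$$u^k\in U_{1/(\mu\delta)}(Au^k)\qquad\text{for all }k.\tag{3.4}$$

For a function $\chi$ on $\mathbb Z^d$, write $(\chi u)(i)=\chi(x_i)u(i)$. With $C_0=\sup_i\sum_x|A(x,i)|$, bandedness gives

$$\|A(\chi u)-\chi Au\|_1\le C_0\sum_i|u(i)|\max_{|x-x_i|\le\rho}|\chi(x)-\chi(x_i)|.\tag{3.5}$$

**Lemma 3.3.** *For every $b>0$, there are $C,\theta>0$, depending only on $A$ and $b$, such that every $u\in U_\tau(f)$ with $\tau\|f\|\le b$ satisfies*

$$|u(i)|\le C\sum_x\exp(-\theta|x-x_i|)\,|f(x)|\qquad\text{for all }i.\tag{3.6}$$

*Proof.* Fix $i$ and put $\chi(x)=\exp(-\theta|x-x_i|)$, so that $\chi u\in\ell_1$. By (3.3), $|u(j)|\le u(j)(A^Tz)(j)$ for every $j$. Multiplying by $\chi(x_j)$, summing and using (3.5), we get

$$\|\chi u\|_1\le\langle A(\chi u),z\rangle\le\|z\|_\infty\Big(\|\chi f\|_1+C_0\big(\exp(\theta\rho)-1\big)\|\chi u\|_1\Big).$$

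Lemma 3.2 bounds $\|z\|_\infty$ in terms of $A$ and $b$. For small $\theta$, the last term can be absorbed on the left. Thus $|u(i)|\le\|\chi u\|_1\le2\|z\|_\infty\|\chi f\|_1$. ∎

In particular, $f\in\ell_1$ implies $U_\tau(f)\subset\ell_1$, and then Definition 2.2 describes the ordinary minimizers.

**Lemma 3.4.** *Let $f_n\to f$ in $\ell_2$, $\tau_n\to\tau\in[0,\infty)$, and $u_n\in U_{\tau_n}(f_n)$. Then a subsequence of $\{u_n\}$ converges in $\ell_2$ to an element of $U_\tau(f)$.*

*Proof.* The bound (3.6) holds with constants independent of $n$. Its right-hand sides converge in $\ell_2$ by Young's inequality. Hence $\{u_n\}$ is bounded and has uniformly small tails, so a subsequence converges in norm. The corresponding $z_n$ and $s_n$ in (3.3) are bounded in $\ell_\infty$, and converge entrywise along a further subsequence. Each equation in (3.3) involves finitely many entries, and the graph of $\partial|\cdot|$ is closed. The limit therefore satisfies (3.3) and $Au=f$. ∎

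**Lemma 3.5.** *Let $f\in\ell_2$ satisfy (2.1), $u\in U_\tau(f)$ and $u'\in U_{\tau'}(f)$. Then*

$$\langle\tau u-\tau'u',\,u-u'\rangle\le0.\tag{3.7}$$

*Proof.* By (3.6),
$$\sum_{|x_i|\le R}|u(i)|\le C'\sum_{|x|\le2R}|f(x)|+C'R^d\|f\|\sum_{|x|>R}\exp(-\theta|x|)=o(R),$$
and likewise for $u'$.

Put $w=u-u'$ and $\chi(x)=\min\{1,\max\{2-|x|/R,0\}\}$. Let $(z,s)$ and $(z',s')$ be given by (3.3). Since $(s(i)-s'(i))w(i)\ge0$ and $Aw=0$, (3.5) gives

$$\langle\tau u-\tau'u',\chi w\rangle\le\langle z-z',A(\chi w)\rangle\le\|z-z'\|_\infty\frac{C_0\rho}R\sum_{|x_i|\le2R+\rho}|w(i)|.$$

As $R\to\infty$, the right-hand side tends to zero and $\chi w\to w$ in $\ell_2$. ∎

*Proof of Theorem 2.3.* Put $\tau=1/(\mu\delta)$. Part (a) follows from Lemma 3.1, (3.4) and Lemma 3.4. In particular, $U_\tau(f)$ is nonempty, and $\{u^k\}$ converges whenever this set is a single point.

Assume (2.1). Taking $\tau'=\tau$ in (3.7) shows that $U_\tau(f)$ is a single point $u^*_\mu$. Taking $\tau'=0$ gives $\langle u_\mu^*,u_\mu^*-u'\rangle\le0$ for all $u'\in U_0(f)$. By Lemma 3.4, every sequence $\mu_n\to\infty$ has a subsequence along which $u^*_{\mu_n}$ tends to some $\tilde u\in U_0(f)$. Then $\langle\tilde u,\tilde u-u'\rangle\le0$, which means
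$$\|\tilde u\|^2+\|\tilde u-u'\|^2\le\|u'\|^2\qquad\text{for all }u'\in U_0(f).$$
Thus $\tilde u$ is the unique element of $U_0(f)$ of least norm. This proves (b).

For (c), Lemma 3.4 shows that $\{f:\operatorname{diam}U_\tau(f)\ge1/n\}$ is closed. By (b), it contains no finitely supported $f$. Its complement is therefore open and dense, and Baire's theorem applies to the intersection of these complements. ∎

**Remark 3.6.** For tight frames that are not banded, even boundedness can fail. Let $A$ be block diagonal, with $n$th block the unit row vector $2^{-n-1}(2,1,\dots,1)$, which has $4^{n+1}-4$ ones. Let $f(n)=2^{-n}\mu\delta$ for $n\ge1$, and let $\delta<1$. The minimizer of (1.3) in each block is $(\mu\delta,0,\dots,0)$, as the multiplier $y(n)=2^{n+1}\mu$ shows. Applying Proposition 2.1 to each block gives $\|u^k\|\to\infty$.

## 4. Proof of the Divergence

We now prove Theorem 2.4. We first show that, for data on a suitable sublattice, (3.1) obeys a comparison principle. We then build a family of data for which $\Phi$ has two fixed points that differ in one coefficient. The behavior of that coefficient is decided by the presence or absence of distant leaves in the support of $f$. Alternating between the two choices gives the counterexample.

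Throughout this section, $d\ge3$, $A$ is given by (1.4), and $0<\delta\le1$. Put
$$D=2^d\ge8,\qquad \omega=\frac\delta{2D},\qquad \mathbf 1=(1,\dots,1).$$
Multiplying $f$ and $\mu$ by the same positive constant multiplies every iterate by it. We may therefore assume $\mu=1/D$ and $\eta\le1$. We write $t=t_1$ for soft thresholding at level one. Since $\Phi$ is defined by finite sums, it also acts on sequences outside $\ell_2$.

### 4.1. A comparison principle

Call $x\in\mathbb Z^d$ an *even site* if all its coordinates are even, and an *odd site* if all are odd. These sites form a lattice $\Lambda$. For $x,x'\in\Lambda$, write $x\sim x'$ if $x-x'\in\{\pm1\}^d$. This makes $\Lambda$ a bipartite graph of degree $D$. Subsets of $\Lambda$ carry the induced graph structure. Define
$$N(\alpha,\beta)=t(\alpha+\beta)+t(\alpha-\beta).$$

**Lemma 4.1.** *Let $f\ge0$ and $y\ge0$ be supported in $V\subset\Lambda$. Then $\Phi(y)$ is supported in $V$, and*

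$$\Phi(y)(x)=y(x)+f(x)-\omega\sum_{x'\sim x}N\big(y(x),y(x')\big),\qquad x\in\Lambda.\tag{4.1}$$

*For nonnegative $y$, the right-hand side is nondecreasing in $y(x)$ and nonincreasing in each $y(x')$. Furthermore, $0\le\Phi(y)\le y+f$.*

*Proof.* Each unit cube $x_0+\{0,1\}^d$ contains exactly two sites of $\Lambda$. They are opposite corners $x=x_0+a$ and $x'=x_0+\mathbf 1-a$. The coefficients of $u=\delta T_\mu(A^Ty)$ in this cube are

$$u(x_0,\nu)=\frac\delta D(-1)^{\nu\cdot a}\,t\big(y(x)+(-1)^{\nu\cdot\mathbf 1}y(x')\big).\tag{4.2}$$

The last factor equals $\frac12N(y(x),y(x'))+\frac12(-1)^{\nu\cdot\mathbf 1}N(y(x'),y(x))$. By orthogonality of the characters of $\{0,1\}^d$, the cube contributes $\omega N(y(x),y(x'))$ to $(Au)(x)$ and $\omega N(y(x'),y(x))$ to $(Au)(x')$. It contributes nothing at its other corners. This proves (4.1). The support statement follows because $N(0,\beta)=0$.

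Almost everywhere, $0\le\partial_\alpha N\le2$. For $\alpha,\beta\ge0$, we also have $\partial_\beta N=t'(\alpha+\beta)-t'(\alpha-\beta)\ge0$, since $|\alpha-\beta|\le\alpha+\beta$. As $2\omega D=\delta\le1$, the monotonicity statements follow. The last statement follows from $0\le N(\alpha,\beta)\le2\alpha$. ∎

Until an adjacent coefficient becomes nonzero, $y^k(x)$ equals $kf(x)$. If the sites of one parity reach their values in a fixed point before that happens, the fixed point becomes a one-sided barrier. The next lemma makes this precise and allows finitely many exceptions.

**Lemma 4.2.** *Let $V\subset\Lambda$ have no isolated site. Let $f\in\ell_2$ be positive on $V$ and zero elsewhere, and let $\bar y\ge0$ be a fixed point of $\Phi$ supported in $V$. Let $P$ and $Q$ be the two parity classes of $V$, in either order. Suppose that*

$$\bar y(x)\frac{f(x')}{f(x)}+f(x')\le\min\{\bar y(x'),\,1-\bar y(x)\}\tag{4.3}$$

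*for all but finitely many edges $x\sim x'$ with $x\in P$ and $x'\in Q$. Then there are $\tilde y^k\ge0$, supported in $V$, such that*

$$\|u^k-\delta T_\mu(A^T\tilde y^k)\|\to0,\tag{4.4}$$

*and, for each fixed $x\in V$ and all large $k$,*
$$\tilde y^k(x)\ge\bar y(x)\ \text{ if }x\in P,\qquad \tilde y^k(x)\le\bar y(x)\ \text{ if }x\in Q.$$

*Proof.* For nonnegative functions supported in $V$, write $y\succeq y'$ if $y\ge y'$ on $P$ and $y\le y'$ on $Q$. By Lemma 4.1, $\Phi$ preserves this order.

Put $b^k=\min\{kf,\bar y\}$, and call $x$ *full* at time $k$ if $kf(x)\ge\bar y(x)$. Choose $K$ so that all endpoints of edges violating (4.3) are full at time $K$. We claim that

$$\Phi(b^k)\succeq b^{k+1}\qquad\text{for }k\ge K.\tag{4.5}$$

If $x\in P$ is full, then $b^k(x)=\bar y(x)$, and $b^k\le\bar y$ at its neighbors. Hence $\Phi(b^k)(x)\ge\Phi(\bar y)(x)=b^{k+1}(x)$.

If $x\in P$ is not full, then $k<\bar y(x)/f(x)$, and (4.3) gives

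$$(k+1)f(x')\le\min\{\bar y(x'),1-\bar y(x)\}\qquad\text{for all }x'\in V\text{ with }x'\sim x.\tag{4.6}$$

There is at least one such $x'$, so $\bar y(x)\le1$. It follows that $b^k(x)+b^k(x')\le1$ for every $x'\sim x$, whether or not $x'\in V$. The sum in (4.1) vanishes, and $\Phi(b^k)(x)=(k+1)f(x)\ge b^{k+1}(x)$.

Now let $x'\in Q$. Lemma 4.1 gives $\Phi(b^k)(x')\le(k+1)f(x')$. If some neighbor of $x'$ in $V$ is not full, this is at most $\bar y(x')$ by (4.6). Otherwise $b^k=\bar y$ at all neighbors of $x'$, and $b^k(x')\le\bar y(x')$, so $\Phi(b^k)(x')\le\Phi(\bar y)(x')=\bar y(x')$. In both cases $\Phi(b^k)(x')\le b^{k+1}(x')$. This proves (4.5).

Set $\tilde y^K=b^K$ and $\tilde y^{k+1}=\Phi(\tilde y^k)$ for $k\ge K$. By induction, $\tilde y^k\succeq b^k$. Each site of $V$ is eventually full, which gives the pointwise inequalities. Since $0\le b^K\le Kf$, we have $\tilde y^K\in\ell_2$. Summing (3.2) along the two trajectories $y^k$ and $\tilde y^k$ gives (4.4). ∎

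### 4.2. Data with two fixed points

Call the points of $4\Lambda$ *junctions* and the points of $4\mathbb Z^d+2\cdot\mathbf 1$ *midpoints*. Both are even sites. Every odd site has exactly one neighbor in $4\mathbb Z^d$ and exactly one neighbor that is a midpoint. Call the odd site a *link* if the former is a junction, and a *leaf* otherwise.

Let $S$ consist of all junctions, midpoints and links. For a midpoint $m$, the set $m+\{\pm2\}^d$ contains exactly two junctions, at opposite corners. Thus $m$ is adjacent to two links and $D-2$ leaves. The graph $S$ is a copy of $\Lambda$ in which every edge is replaced by a path
$$\text{junction – link – midpoint – link – junction}.$$

If $\lambda\sim\lambda'$, then $|\lambda|$ and $|\lambda'|$ have different parities, so they differ by exactly one. Hence $|x|$ changes monotonically, in unit steps, along each of these paths. Also, every site of $S$ has a neighbor in $S$ of larger norm.

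Fix an integer $M\ge1$, and put
$$S_M=\{x\in S:|x|\ge4M\},\qquad W=\{j\mathbf 1:2M\le j<4M\},\qquad \Gamma=S_M\cup W.$$
The graph $S_M$ consists of the junctions $4\lambda$ with $|\lambda|\ge M$ and the complete paths between them. All its components are infinite. In $\Gamma$, the set $W$ is a path attached to $S_M$ at $4M\mathbf 1$. Its free end is the even site
$$o=2M\mathbf 1.$$

For $X\subset\Lambda$, let $L_X\psi(x)=\sum_{x'\in X,\,x'\sim x}(\psi(x)-\psi(x'))$, and let $e_x$ be the unit mass at $x$. We use one result on random walks [12, Theorem 4.3.1]: for a symmetric, irreducible, finite-range walk on a lattice of dimension $d\ge3$ with identity covariance, the Green's function equals $c_d\|\lambda\|^{2-d}+O(|\lambda|^{-d})$ for a constant $c_d>0$. Applied to uniform steps in $\{\pm1\}^d$, it gives a function $G$ on $\Lambda$ with

$$L_\Lambda G=e_0,\qquad \lim_{|\lambda|\to\infty}G(\lambda)=0,\qquad |G(\lambda)-G(\lambda')|\le C(1+|\lambda|)^{1-d}\ \text{ for }\lambda\sim\lambda'.\tag{4.7}$$

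**Lemma 4.3.** *There are a bounded function $\psi$ on $\Gamma$ and a constant $C_M$ such that $L_\Gamma\psi=e_o$ and $|\psi(x)-\psi(x')|\le C_M|x|^{1-d}$ on all edges of $\Gamma$.*

*Proof.* For $\lambda\in\Lambda$, define $G_\lambda$ on $S$ by $G_\lambda(4\lambda')=G(\lambda'-\lambda)$ and linear interpolation along the paths. Then $L_SG_\lambda=\frac14e_{4\lambda}$. For $\psi=\sum_{|\lambda|=M}c_\lambda G_\lambda$, the function $L_{S_M}\psi$ is supported in $\{4\lambda:|\lambda|=M\}$. Thus $(c_\lambda)\mapsto L_{S_M}\psi$ is a linear map between spaces of the same finite dimension.

This map is injective. If $L_{S_M}\psi=0$, then $\psi=0$ on $S_M$ by the maximum principle, because $\psi$ tends to zero and all components are infinite. Since $L_S\psi=0$ on the finite set $S\setminus S_M$, the maximum principle gives $\psi=0$ there too. Hence $c_\lambda=4L_S\psi(4\lambda)=0$.

We can therefore choose the $c_\lambda$ so that $L_{S_M}\psi=e_{4M\mathbf 1}$. Keep this function on $S_M$, and define it on $W$ by $\psi(j\mathbf 1)=\psi(4M\mathbf 1)+4M-j$. Then $L_\Gamma\psi=e_o$, and the bounds follow from (4.7). ∎

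Let $\Sigma$ be any set of midpoints of $S_M$. Let $V_\Sigma$ be the union of $\Gamma$ and all leaves adjacent to points of $\Sigma$. Each added leaf has exactly one neighbor in $V_\Sigma$. Denote the degree in $V_\Sigma$ by $n(x)$. Among even sites with $|x|>4M$, we have $n(x)=D$ at junctions and at points of $\Sigma$, and $n(x)=2$ at the other midpoints.

Put $\kappa=1/(8M)$. Define $y_-$ to be zero outside $V_\Sigma$ and

$$y_-(x)=\begin{cases}\frac34+\eta|x|^{1-d}/n(x),&x\in V_\Sigma\setminus W\text{ even},\\[2pt] \frac14,&x\in V_\Sigma\setminus W\text{ odd},\\[2pt] \frac34+(4M-j)\kappa,&x=j\mathbf 1\in W,\ j\text{ even},\\[2pt] \frac14-(4M-j-2)\kappa,&x=j\mathbf 1\in W,\ j\text{ odd}.\end{cases}$$

Then $y_-(o)=1$, and $\kappa\le y_-\le1-\kappa$ on the rest of $V_\Sigma$.

Call $y(x)+y(x')-1$ the *excess* of $y$ on an edge of $V_\Sigma$. On an edge with even endpoint $x$, the excess of $y_-$ is:

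- $\eta|x|^{1-d}/n(x)$, if the edge does not meet $W$;
- $\kappa$ or $3\kappa$, if both endpoints lie in $W$;
- $\kappa+\eta|x|^{1-d}/n(x)$, on the edge joining $W$ to $4M\mathbf 1$.

All these numbers are positive. Define the data by

$$f_\Sigma(x)=\omega\sum_{x'\in V_\Sigma,\ x'\sim x}\big(y_-(x)+y_-(x')-1\big),\qquad x\in V_\Sigma,\tag{4.8}$$

and $f_\Sigma=0$ elsewhere. For $x\in V_\Sigma$ outside $W\cup\{4M\mathbf 1\}$, this reads

$$f_\Sigma(x)=\omega\eta|x|^{1-d}\quad(x\text{ even}),\qquad f_\Sigma(x)=\omega\eta\sum_{x'\in V_\Sigma,\ x'\sim x}\frac{|x'|^{1-d}}{n(x')}\quad(x\text{ odd}).\tag{4.9}$$

An odd site has at most two neighbors in $V_\Sigma$, each with $|x'|\ge|x|/2$. Hence $f_\Sigma(x)\le\eta|x|^{1-d}$ at all sites covered by (4.9). At the remaining $2M+1$ sites, $f_\Sigma(x)\le\eta|x|^{1-d}+1/M$. Consequently,

$$\|f_\Sigma\|^2\le2\sum_{|x|\ge2M}|x|^{2-2d}+\frac{2(2M+1)}{M^2}.\tag{4.10}$$

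Since $d\ge3$, this bound is finite and tends to zero as $M\to\infty$.

**Lemma 4.4.** *There is $\gamma>0$, independent of $\Sigma$, with the following property. For $f=f_\Sigma$, the function $y_-$ is a fixed point of $\Phi$, and there is another fixed point $y_+\ge0$, supported in $V_\Sigma$, with*
$$y_+(o)=1+\gamma,\qquad \|y_+-y_-\|_\infty\le0.01.$$

*Proof.* We use two identities:
$$N(\alpha,\beta)=\alpha+\beta-1\ \text{ if }\alpha+\beta\ge1\text{ and }|\alpha-\beta|\le1,\qquad N(\alpha,0)=2t(\alpha).$$
Since $0\le y_-\le1$ and its excesses are positive, (4.1) and (4.8) give $\Phi(y_-)=y_-$.

With $\psi$ from Lemma 4.3, put
$$\phi=\frac1{2(D-1)}+\psi(o)-\psi\qquad\text{on }\Gamma.$$
Give each added leaf the value of $\phi$ at its midpoint. Then $L_{V_\Sigma}\phi=-e_o$. Let $\sigma=1$ on even sites and $\sigma=-1$ on odd sites, and set $y_+=y_-+\varepsilon\sigma\phi$ on $V_\Sigma$. Choose $\varepsilon>0$ such that
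$$\varepsilon\|\phi\|_\infty\le\kappa/20,\qquad \varepsilon C_M\le\min\{\kappa,\eta/D\}.$$
These conditions do not involve $\Sigma$. Put $\gamma=\varepsilon/(2(D-1))$.

The first condition gives the stated bound on $y_+-y_-$. It also gives $y_+(o)=1+\gamma\le1+\kappa/2$, and $\kappa/2\le y_+\le1$ on $V_\Sigma\setminus\{o\}$. Hence $|y_+(x)-y_+(x')|\le1$ on every edge of $V_\Sigma$.

Passing from $y_-$ to $y_+$ changes the excess on an edge $x\sim x'$ by $\varepsilon\sigma(x)(\phi(x)-\phi(x'))$. By the second condition, all excesses remain nonnegative. The edges inside $V_\Sigma$ therefore change the sum in (4.1) by $\varepsilon\sigma(x)L_{V_\Sigma}\phi(x)$. This equals $-\varepsilon$ at $o$ and zero elsewhere.

The edges leaving $V_\Sigma$ contribute only at $o$, where they add $(D-1)\cdot2t(1+\gamma)=\varepsilon$. The two changes cancel, so $\Phi(y_+)=y_+$. ∎

### 4.3. Alternating between the two cases

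Let $i_0=(o-\mathbf 1,0)$ be the index of the low-pass coefficient in the cube with opposite corners $o-\mathbf 1$ and $o$. Since $o-\mathbf 1\notin V_\Sigma$, formula (4.2) gives

$$\big(\delta T_\mu(A^Ty)\big)(i_0)=\frac\delta D\,t(y(o))\tag{4.11}$$

for every $y\ge0$ supported in $V_\Sigma$. In particular, $u^k(i_0)\ge0$. Put $c=\delta\gamma/D>0$.

**Lemma 4.5.** *Let $f=f_\Sigma$.*

*(a) If $\Sigma$ is finite, then $u^k(i_0)\to0$.*

*(b) If $\Sigma$ contains all but finitely many midpoints of $S_M$, then $\liminf_{k\to\infty}u^k(i_0)\ge c$.*

*Proof.* We verify (4.3) as $|x|\to\infty$, using (4.9) and $|x'|/|x|\to1$ for $x'\sim x$.

(a) Take $\bar y=y_-$, and let $P$ be the odd sites. Every distant odd site $x$ of $V_\Sigma$ is a link whose neighbors have degrees $D$ and $2$. Therefore
$$\frac{f(x')}{f(x)}\to\Big(\frac12+\frac1D\Big)^{-1}<2.$$
The left side of (4.3) is at most $\frac12+o(1)$, and the right side equals $\frac34$. Since $o\in Q$, Lemma 4.2 gives $0\le\tilde y^k(o)\le1$ for large $k$. By (4.4) and (4.11), $u^k(i_0)\to0$.

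(b) Take $\bar y=y_+$, and let $P$ be the even sites. Every distant even site of $V_\Sigma$ has degree $D$, so
$$\frac{f(x')}{f(x)}\le\frac2D+o(1)\le\frac14+o(1).$$
Also $y_+(x)\le0.76+o(1)$ and $y_+(x')\ge0.24$. The left side of (4.3) is at most $0.19+o(1)$, and the right side is at least $0.24-o(1)$. Since $o\in P$, Lemma 4.2 gives $\tilde y^k(o)\ge1+\gamma$ for large $k$. The claim follows from (4.4) and (4.11). ∎

*Proof of Theorem 2.4.* By (4.10), we can fix $M$ so that $\|f_\Sigma\|\le\eta$ for all $\Sigma$. The required decay of $f_\Sigma$ was shown after (4.9).

The value $f_\Sigma(x)$ depends only on the part of $\Sigma$ within distance one of $x$. By (4.1), $y^k(o)$ depends only on the data within distance $k$ of $o$. Hence $u^1(i_0),\dots,u^k(i_0)$ are determined by $\Sigma\cap\{|m|\le4M+k\}$.

We construct sets $\Sigma_n$ that are finite for odd $n$ and contain all but finitely many midpoints of $S_M$ for even $n$. Start with $\Sigma_1=\emptyset$ and $k_0=0$. Given $\Sigma_n$, Lemma 4.5 provides $k_n>k_{n-1}$ such that, for the data $f_{\Sigma_n}$, both numbers

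$$u^{k_n}(i_0),\qquad \frac1{k_n}\sum_{k=1}^{k_n}u^k(i_0)\tag{4.12}$$

are less than $1/n$ if $n$ is odd, and greater than $c-1/n$ if $n$ is even. Let $\Sigma_{n+1}$ agree with $\Sigma_n$ on $\{|m|\le4M+k_n\}$. Outside this box, let it contain every midpoint if $n$ is odd and none if $n$ is even.

Let $\Sigma$ be the set that agrees with $\Sigma_n$ on $\{|m|\le4M+k_n\}$ for every $n$. For $f=f_\Sigma$, the bounds on (4.12) hold for all $n$ simultaneously. This proves (2.2) for the iterates and for their means.

It remains to prove density. Let $f_0$ be supported in a box $Q_0=\{|x|\le R_0\}$. We first check that its iterates $y^k$ stay supported in $Q_0$.

Suppose that $y$ is supported in $Q_0$, and that a unit cube has a corner $x$ with $|x_l|>R_0$ for some coordinate $l$. Then $y$ vanishes on the facet through $x$ normal to that coordinate. Changing $\nu_l$ therefore multiplies the coefficient (1.4) of this cube by a fixed sign. Because $t_\mu$ is odd, it does the same to the thresholded coefficient. It multiplies the filter value at $x$ by the opposite sign. The contributions of this cube to $(Au)(x)$ thus cancel in pairs, and $\Phi(y)$ is supported in $Q_0$.

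Now carry out the construction with $2M\ge R_0+2$. No unit cube meets both $Q_0$ and $V_\Sigma$. The iterates for $f_0+f_\Sigma$ are therefore the sums of the iterates for $f_0$ and for $f_\Sigma$, and $u^k(i_0)$ is the same as for $f_\Sigma$ alone. Thus $\{u^k\}$ has no weak limit. By (4.10), $\|f_\Sigma\|$ is arbitrarily small for large $M$, and finitely supported data are dense in $\ell_2$. ∎

**Remark 4.6.** Restricting $f_\Sigma$ to a sufficiently large periodic grid leaves any prescribed number of the values $u^k(i_0)$ unchanged. For $\delta<1$, this gives finite problems covered by Proposition 2.1, with $AA^T=I$ and $\|f\|\le\eta$, in which one coefficient passes from below $c/4$ to above $3c/4$ arbitrarily many times before it converges.

The same dichotomy holds for the minimization problem itself, independently of the method used to solve it.

**Theorem 4.7.** *Fix $\mu,\delta>0$, and consider the map that sends finitely supported $f$ to the minimizer of (1.3). If $d\le2$ and $A$ is banded and surjective, this map extends continuously to a map $\ell_2\to\ell_2$. If $d\ge3$ and $A$ is the Haar frame, it has no such extension.*

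*Proof.* The minimizer depends only on the product $\mu\delta$, so we may assume $\delta<1/\|AA^T\|$. For $d\le2$, the set $U_{1/(\mu\delta)}(f)$ is a single point for every $f\in\ell_2$ by Theorem 2.3. This point depends continuously on $f$ by Lemma 3.4.

For $d\ge3$, take $f$ from Theorem 2.4. By (3.4), $u^k$ is the minimizer for the finitely supported data $Au^k$. These data converge to $f$ by Lemma 3.1, but $\{u^k\}$ does not converge. ∎
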